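# A Short Stability Analysis for Zeroth-Order Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order algorithms train a model from function values alone. Liu, Zhang, Gu and Chen (2024) bounded the generalization error of zeroth-order SGD, GD and SVRG under 1-point, 2-point and coordinate-wise gradient estimates, through a long series of separate calculations. We derive these bounds from one scalar recursion and one telescoping identity. For SGD and GD we recover all their results with equal or smaller constants. For SVRG we recover the convex and nonconvex rates, and we improve the nonconvex exponent for coordinate estimates. Some of their SVRG statements need correction. In particular, we disprove the strongly convex bound and give a valid replacement.

## 1 Introduction

Zeroth-order (ZO) optimization is used when a loss can be evaluated but its gradient is out of reach, as in black-box attacks and prompt tuning. The gradient is replaced by a 1-point estimate (Flaxman et al., 2004), a 2-point estimate (Nesterov & Spokoiny, 2017), or finite differences along the coordinates (Kiefer & Wolfowitz, 1952). Each estimate can be used in gradient descent (GD), stochastic gradient descent (SGD), or the variance-reduced method SVRG (Johnson & Zhang, 2013).

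The generalization of these methods has been studied through uniform stability (Bousquet & Elisseeff, 2002). Hardt et al. (2016) analyzed first-order SGD, and Nikolakakis et al. (2022) extended the analysis to Gaussian 2-point estimates. Liu et al. (2024), cited below as LZGC, treated all nine combinations of algorithm and estimate in their Theorems 1–9. Their main conclusion is that coordinate estimates retain the first-order bounds. Both ZO papers expand the estimates using Hessians and then estimate a sum of products for each setting.

More recently, Zeng & Lei (2026) studied biased SGD, including ZO-SGD. Lei et al. (2026) used Lyapunov functions to study first-order SVRG with a randomly chosen snapshot. These works permit practical step sizes, but they concern convex losses and do not give the bounds of LZGC.

This paper makes the following contributions.

- **One proof for all cases.** We describe an estimate by three numbers and a convexity class by one. A GD step is an average of SGD steps. The SVRG snapshot is an earlier iterate, so a bound that increases with time already controls it, and no separate recursion over stages is needed.
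- **Fewer ingredients.** Theorems 1 and 2 of LZGC follow from a union bound alone. The 1-point estimate needs no smoothness and no comparison with a gradient. The nonconvex SGD bound reduces to one integral.
- **Corrections for SVRG.** Theorems 7 and 9 of LZGC are false as printed. All but one of the defects concern a missing hypothesis or a prefactor. The exception is the strongly convex rate $\mathcal O(S/n)$, which is itself false. Remark 3 lists every difference, including two prefactors that we do not fully recover.

We keep several known ideas. The coupling of two runs, the contraction of gradient steps, and the splitting off of the first $k$ iterations come from Hardt et al. (2016). The bound $T/n$ is the endpoint of that splitting; see also Bassily et al. (2020). The linearization of the 2-point estimate appears in Nikolakakis et al. (2022), and the finite-difference error bound is standard (Berahas et al., 2022). Centering the SVRG correction goes back to Johnson & Zhang (2013) and is used for stability by Lei et al. (2026). Controlling a delayed term by a monotone majorant is a standard device for delay inequalities.

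**Table 1:** Bounds proved here. NC, C and SC stand for nonconvex, convex and strongly convex. There are $n$ samples, $T$ iterations and $S$ stages. We write $q=\beta C$, where $\beta$ is the smoothness constant and $C$ is the step-size constant.

| Algorithm | Estimate | Problem | Order of the bound | Result of LZGC |
|---|---|---|---|---|
| ZO-SGD | 1-point, 2-point | NC | $T/n$ | Theorems 1, 2 |
| ZO-SGD | coordinate | NC | $T^{q/(q+1)}/n$ | Theorem 3 |
| ZO-SGD, ZO-GD | coordinate | C | $\sum_t\alpha_t/n$ | Theorems 3, 6 |
| ZO-SGD, ZO-GD | coordinate | SC | $1/n$ | Theorems 3, 6 |
| ZO-GD | 1-point | NC | $T^C/n$ | Theorem 4 |
| ZO-GD | 2-point, coordinate | NC | $T^q/n$ | Theorems 5, 6 |
| ZO-SVRG | 1-point | NC | $S^{3C}/n$ | Theorem 7 |
| ZO-SVRG | 2-point | NC | $S^{3q}/n$ | Theorem 8 |
| ZO-SVRG | coordinate | NC, C | $S^{2q}/n$ | Theorem 9 |

## 2 Preliminaries

### 2.1 Notations

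Norms are Euclidean, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The constants $C$ and $c$ are positive, and $q=\beta C$.

### 2.2 Problem Setup

Let $D=(z_1,\dots,z_n)$ be an i.i.d. sample. Put $R(w)=\mathbb E_z f(w,z)$ and $R_D(w)=\frac1n\sum_i f(w,z_i)$. Unless stated otherwise, every $f(\cdot,z)$ is $L$-Lipschitz and $\beta$-smooth.

Hypotheses on $f$ are imposed on an open convex set containing all iterates and query points. This set may be $\mathbb R^d$, except that a Lipschitz and strongly convex loss requires a bounded set.

From a fixed $w_0$, the algorithms set $w_t=w_{t-1}-\alpha_t v_t$ for $t=1,\dots,T$, where $\alpha_t>0$ and

$$
v_t=\begin{cases}
\hat\nabla f(w_{t-1},z_{i_t}) & \text{(ZO-SGD)},\\
\hat\nabla R_D(w_{t-1}) & \text{(ZO-GD)},\\
\hat\nabla f(w_{t-1},z_{i_t})-\hat\nabla f(\tilde w,z_{i_t})+\hat\nabla R_D(\tilde w) & \text{(ZO-SVRG)}.
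\end{cases}
$$

The indices $i_t$ are independent and uniform, and $\hat\nabla R_D=\frac1n\sum_i\hat\nabla f(\cdot,z_i)$. ZO-SVRG runs $S$ stages of $m$ steps. Its snapshot in stage $s$ is $\tilde w=w_{(s-1)m}$.

Let $D'$ differ from $D$ only at index $j$, and let $w'_t$ be the run on $D'$ with the same random choices. Define

$$
\epsilon_{\rm gen}=\mathbb E[R(w_T)-R_D(w_T)],\qquad
\epsilon=\sup_{D,D',z}\mathbb E|f(w_T,z)-f(w'_T,z)|.
$$

If $z'_j$ is an independent copy of $z_j$, then $\epsilon_{\rm gen}$ is the average over $j$ of $\mathbb E[f(w'_T,z_j)-f(w_T,z_j)]$. Hence $|\epsilon_{\rm gen}|\le\epsilon$, and it suffices to bound $\epsilon$.

### 2.3 ZO Gradient Estimation

Fix $\mu>0$. Let $\partial^\mu_u f(w)$ denote either the forward difference $\frac{f(w+\mu u)-f(w)}{\mu}$ or the central difference $\frac{f(w+\mu u)-f(w-\mu u)}{2\mu}$. For i.i.d. directions $u_1,\dots,u_K$, the 1-point, 2-point and coordinate estimates $\hat\nabla f(w)$ are, respectively,

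$$
\frac1{\mu K}\sum_{k=1}^K f(w+\mu u_k)u_k,\qquad
\frac1K\sum_{k=1}^K\partial^\mu_{u_k}f(w)\,u_k,\qquad
\sum_{k=1}^d\partial^\mu_{\mathbf e_k}f(w)\,\mathbf e_k .
$$

Directions are independent of the indices. Those used at $w_{t-1}$ are drawn afresh at step $t$. Those used at $\tilde w$ may be drawn at any time after $\tilde w$ is fixed. Different terms of $v_t$ may share directions.

Put $P=\frac1K\sum_k u_ku_k^\top$. As in LZGC, the law of the directions enters through constants $A_d$, $C_d$ and $\Gamma$ such that

$$
\mathbb E\|u_1\|\le A_d,\qquad \mathbb E\|u_1\|^3\le C_d,\qquad \mathbb E\|Pv-v\|\le\Gamma\|v\|\quad\text{for all }v.
$$

With $\kappa=1+\Gamma$ we have $\mathbb E\|Pv\|\le\kappa\|v\|$. For the coordinate estimate, set $P=I$ and $\kappa=1$.

## 3 A Common Generalization Analysis Framework

We attach to each estimate a vector field $g$ and three numbers.

| Estimate | $g$ | $\Lambda$ | $M$ | $b$ |
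|---|---|---|---|---|
| 1-point, with $f\in[0,1]$ | $\hat\nabla f$ | $LA_d/\mu$ | $A_d/\mu$ | $0$ |
| 2-point | $P\nabla f$ | $\kappa\beta$ | $2\kappa L$ | $\beta\mu C_d$ |
| coordinate | $\nabla f$ | $\beta$ | $2L$ | $\beta\mu\sqrt d$ |

We also fix a growth rate $\lambda$. The choice $\lambda=\Lambda$ is always allowed. For the coordinate estimate we allow two more choices:

- $\lambda=0$, if the losses are convex and all $\alpha_t\le2/\beta$;
- $\lambda=-\gamma$, if the losses are $\gamma$-strongly convex and all $\alpha_t\le2/(\beta+\gamma)$.

**Lemma 1.** *For all $w,w',z,z'$,*

$$
\mathbb E\|\hat\nabla f(w,z)-g(w,z)\|\le b/2,\qquad \mathbb E\|g(w,z)-g(w,z')\|\le M. \tag{1}
$$

*Moreover, $Y=g(w,z)-g(w',z)$ satisfies*

$$
\mathbb E\|Y\|\le\Lambda\|w-w'\|,\qquad \mathbb E\|w-w'-\alpha_tY\|\le(1+\lambda\alpha_t)\|w-w'\|. \tag{2}
$$

Put $\sigma=M+nb$. For ZO-SVRG, put $\rho=\Lambda$ if the estimate is coordinate-wise, or if it is 2-point and all snapshot terms of a step use the same directions. Otherwise put $\rho=2\Lambda$.

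**Lemma 2 (One step).** *Let $\Delta_t=\mathbb E\|w_t-w'_t\|$ and $\tilde\Delta=\mathbb E\|\tilde w-\tilde w'\|$. Then*

$$
\Delta_t\le(1+\lambda\alpha_t)\Delta_{t-1}+\alpha_t\cdot
\begin{cases}\sigma/n&\text{for ZO-SGD and ZO-GD},\\ \rho\tilde\Delta+3\sigma/n&\text{for ZO-SVRG}.\end{cases} \tag{3}
$$

Let $\lambda_t=\lambda$, except that $\lambda_t=\lambda+\rho$ after the first stage of ZO-SVRG. Define

$$
W_k=\sum_{t=k+1}^T\alpha_t\prod_{l=t+1}^T(1+\lambda_l\alpha_l).
$$

**Theorem 1.**

*(a) ZO-SGD and ZO-GD satisfy $\epsilon\le L\sigma W_0/n$.*

*(b) If $f\in[0,1]$, ZO-SGD satisfies $\epsilon\le(k+L\sigma W_k)/n$ for every $k\in\{0,\dots,T\}$.*

*(c) If $\lambda\ge0$, ZO-SVRG satisfies $\epsilon\le3L\sigma W_0/n$.*

## 4 Applications

Several statements of LZGC contain a constant $c$ but no condition relating it to $\mu$. In those cases we state the condition that normalizes the per-step error as in their proofs. Our 2-point error $b$ equals theirs. Our coordinate error $\sqrt d\,\beta\mu$ is at most the error $d\beta\mu$ of their Appendix D.3, whose factor $d$ some of their later displays omit.

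### 4.1 ZO-SGD Generalization Analysis

**Corollary 1 (Any estimate).** *If $f\in[0,1]$, then $\epsilon\le T/n$. No regularity of $f$ and no condition on $\alpha_t$ or $\mu$ is needed.*

**Corollary 2 (Coordinate estimate).** *Let $\mu\le c/(n\sqrt d)$.*

*(i) For convex losses and $\alpha_t\le2/\beta$, we have $\epsilon\le\frac{2L^2+\beta cL}{n}\sum_t\alpha_t$.*

*(ii) For $\gamma$-strongly convex losses and $\alpha_t\le2/(\beta+\gamma)$, we have $\epsilon\le\frac{2L^2+\beta cL}{\gamma n}$.*

*(iii) For $f\in[0,1]$ and $\alpha_t\le C/t$, we have*

$$
\epsilon\le\frac{1+1/q}{n}\,(2CL^2+\beta CcL)^{\frac1{q+1}}\,T^{\frac q{q+1}}.
$$

**Remark 1.** The bounds in Theorems 1 and 2 of LZGC exceed $T/n$, so Corollary 1 implies both. Corollary 2 implies their Theorem 3, which takes $\mu\le c/(nd)$, requires $\alpha_t\le1/\beta$ in (ii), and has $eT$ in place of $T$ in (iii).

### 4.2 ZO-GD Generalization Analysis

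**Corollary 3.**

*(i) For the 1-point estimate, $f\in[0,1]$ and $\alpha_t\le C/(t\Lambda)$,*

$$
\epsilon\le\frac{(eT)^C}{n}\min\{1,\ C\log(eT)\}.
$$

*(ii) For the 2-point or coordinate estimate, $b\le c\kappa L/n$ and $\alpha_t\le C/(\kappa t)$,*

$$
\epsilon\le\frac{(2+c)L^2(eT)^q}{n}\min\{1/\beta,\ C\log(eT)\}.
$$

*(iii) Parts (i) and (ii) of Corollary 2 also hold for ZO-GD.*

**Remark 2.** This implies Theorems 4–6 of LZGC. Their version of (i) requires $\alpha_t\le C/(t(\kappa\beta+\Lambda))$, has $C+1$ in place of $1$, and carries an extra factor $1+L+2L^2/\beta$. Their version of (ii) has $C+1/\beta$ in place of $1/\beta$.

### 4.3 ZO-SVRG Generalization Analysis

**Corollary 4.** *Let $s$ denote the stage containing step $t$. In (ii)–(iv), assume $b\le c\kappa/n$.*

*(i) For the 1-point estimate, $f\in[0,1]$ and $\alpha_t\le C/(sm\Lambda)$, we have $\epsilon\le3e^CS^{3C}/n$.*

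*(ii) For the 2-point or coordinate estimate and $\alpha_t\le C/(sm\kappa)$,*

$$
\epsilon\le\frac{(2L^2+cL)e^q}{\beta n}\cdot
\begin{cases}3S^{3q}&\text{always},\\ 3S^{2q}&\text{if }\rho=\Lambda,\\ S^{3q}&\text{if }\rho=\Lambda\text{ and }S\ge2.\end{cases}
$$

*(iii) For the coordinate estimate and $\alpha_t\le C/(sm)$, with or without convexity,*

$$
\epsilon\le\frac{(6L^2+3cL)(eS)^{2q}}{n}\min\Big\{\frac1{2\beta},\ C\log(eS)\Big\}.
$$

*(iv) For the coordinate estimate, $\gamma$-strongly convex losses and $\alpha_t\le1/\beta$,*

$$
\epsilon\le\frac{6L^2+3cL}{\gamma n}\sum_{s=0}^{S-1}(\beta/\gamma)^s .
$$

In the setting of (iv), Theorem 9 of LZGC asserts a bound of order $S/n$. Its proof bounds a convex combination of $1$ and $2\beta/\gamma$ by $1$. The next result shows that exponential dependence on $S$ is unavoidable.

**Proposition 1.** *There are absolute constants $m,\gamma,a>0$ with the following property. For every large $N$ there are a sample size $n$, a number of stages $S\le N$, and a $\gamma$-strongly convex problem with $d=L=\beta=1$, on which ZO-SVRG with central coordinate differences and $\alpha_t=1$ has*

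$$
\epsilon_{\rm gen}\ge\frac{a\,2^N}{Nn}
$$

*for all sufficiently small $\mu$.*

**Remark 3.** The other SVRG statements of LZGC compare with Corollary 4 as follows.

- **Theorem 9, nonconvex and convex.** The printed bounds contain an extra factor $1/C$ and the term $c\log(eS)$, respectively. Both fail (Appendix D.1) and appear to be misprints. With $C\log(eS)$ restored, the convex bound follows from (iii). The nonconvex bound in their appendix has no $1/C$ and is the last line of (ii).
- **Theorem 8.** This is also the last line of (ii), with $c$ unspecified. By the first line it always holds with $4L+3c$ in the role of their $c$. If $c$ is normalized as in their proofs, we lose a factor of at most $3$ when $S=1$ or $\rho=2\Lambda$. The same loss at $S=1$ applies to the nonconvex part of Theorem 9.
- **Theorem 7.** The statement omits boundedness of $f$, which its proof uses and without which it fails (Appendix D.1). Part (i) has the same rate. Their prefactor is $(1+L+2L^2/\beta)/C$ in place of our $3$, and we do not recover it when it is below $3$.

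The proofs in LZGC do not establish these smaller prefactors either. They rely on estimates such as $\sum_{s\le S}s^{-1-3C}\le1/(3C)$, which overlooks the first term of the sum.

## 5 Conclusion

One recursion governs the stability of ZO-SGD, ZO-GD and ZO-SVRG. The estimate and the convexity class only determine its coefficients. For coordinate estimates these are the first-order coefficients, apart from an additive error $\sqrt d\,\beta\mu$, which is why the first-order bounds carry over.

## A Proof of the Framework

**Proof of Lemma 1.** For the 1-point estimate, each value $f(w+\mu u_k,z)$ changes by at most $1$ when $z$ is replaced, and by at most $L\|w-w'\|$ when $w$ is replaced. This gives $M$ and $\Lambda$.

For the other two estimates, $M$ and $\Lambda$ follow from $\mathbb E\|Pv\|\le\kappa\|v\|$. Smoothness gives

$$
|\partial^\mu_uf(w)-\langle\nabla f(w),u\rangle|\le\beta\mu\|u\|^2/2
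$$

for both kinds of difference. The error is therefore at most $\beta\mu C_d/2$ in mean for the 2-point estimate, and at most $\beta\mu/2$ in each coordinate for the coordinate estimate.

It remains to prove the second inequality in (2). For $\lambda=\Lambda$ it is the triangle inequality. For $\lambda\in\{0,-\gamma\}$, first let $f$ be $C^2$. The Jacobian of $w\mapsto w-\alpha_t\nabla f(w,z)$ is symmetric, with eigenvalues in $[1-\beta\alpha_t,\,1+\lambda\alpha_t]$. Since $\alpha_t(\beta-\lambda)\le2$, its norm is at most $1+\lambda\alpha_t$. The general case follows by mollifying $f$ near the segment $[w,w']$, which preserves smoothness and (strong) convexity. ∎

**Proof of Lemma 2.** Let $(w,w')$ be the pair of current iterates or the pair of snapshots. Define $\xi_i$ by

$$
\hat\nabla f(w,z_i)-\hat\nabla f(w',z'_i)=Y_i+\xi_i,\qquad Y_i=g(w,z_i)-g(w',z_i).
$$

The directions and $i_t$ are independent of $(w,w')$, so Lemma 1 applies conditionally on this pair. Since $z_i=z'_i$ for $i\ne j$, (1) gives

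$$
\frac1n\sum_i\mathbb E\|\xi_i\|\le b+\frac Mn=\frac\sigma n .
$$

For ZO-SGD, $w_t-w'_t$ equals $w-w'-\alpha_tY_i-\alpha_t\xi_i$ at $i=i_t$. For ZO-GD it is the average of these vectors over $i$. In both cases (2) gives (3).

ZO-SVRG adds two more errors, each of mean norm at most $\alpha_t\sigma/n$. It also adds the term $\alpha_t(Y_{i_t}-\bar Y)$, evaluated at the snapshots, where a bar denotes the average over $i$. By (2), $\mathbb E\|Y_{i_t}-\bar Y\|\le2\Lambda\tilde\Delta$.

In the cases where $\rho=\Lambda$, we have $Y_i=PV_i$ with a common $P$ and $\|V_i\|\le\beta\|\tilde w-\tilde w'\|$. A variance is at most a second moment, so $\frac1n\sum_i\|V_i-\bar V\|\le\beta\|\tilde w-\tilde w'\|$. Hence $\mathbb E\|Y_{i_t}-\bar Y\|\le\kappa\beta\tilde\Delta=\Lambda\tilde\Delta$. ∎

**Proof of Theorem 1.** (a) Iterate (3) from $\Delta_0=0$ and use that $f$ is $L$-Lipschitz.

(b) The index $j$ is drawn in the first $k$ steps with probability at most $k/n$, and the final losses differ by at most $1$. Conditionally on the opposite event, $w_k=w'_k$ and the later draws keep their law. Apply the argument of (a) from time $k$.

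(c) Let $y_0=0$ and $y_t=(1+\lambda_t\alpha_t)y_{t-1}+3\alpha_t\sigma/n$. This sequence increases, and $y_T=3\sigma W_0/n$. We show $\Delta_t\le y_t$ by induction. In the first stage $\tilde\Delta=0$. In a later stage $s$, we have $\tilde\Delta\le y_{(s-1)m}\le y_{t-1}$. Either way, (3) gives $\Delta_t\le y_t$. ∎

## B Proof of Generalization Analysis of ZO-SGD and ZO-GD

The sum $W_0$ is controlled by the telescoping identity

$$
\sum_{t=1}^T\lambda_t\alpha_t\prod_{l=t+1}^T(1+\lambda_l\alpha_l)=\prod_{t=1}^T(1+\lambda_t\alpha_t)-1. \tag{4}
$$

If $0\le\lambda_t\le\nu$ and $\nu\sum_t\alpha_t\le x$, then raising every $\lambda_t$ to $\nu$ gives

$$
W_0\le\frac{e^x-1}{\nu}\le\frac{e^x\min\{1,x\}}{\nu}. \tag{5}
$$

**Proof of Corollary 1.** The two runs coincide unless $j$ is drawn, which has probability at most $T/n$. ∎

**Proof of Corollary 2.** Here $\sigma\le2L+\beta c$. If $\lambda=0$, then $W_0=\sum_t\alpha_t$. If $\lambda=-\gamma$, the factors in (4) are nonnegative, so $W_0\le1/\gamma$. Theorem 1(a) now gives (i) and (ii).

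For (iii), take $\lambda=\beta$ and define $\tau$ by $\tau^{q+1}=CL\sigma T^q$. Since $\prod_{l=t+1}^T(1+q/l)\le(T/t)^q$, the term of $L\sigma W_k$ with index $t$ is at most $(\tau/t)^{q+1}$. Theorem 1(b) with $k=\min\{T,\lfloor\tau\rfloor\}$ gives

$$
n\epsilon\le\sum_{t=1}^T\min\{1,(\tau/t)^{q+1}\}\le\int_0^\infty\min\{1,(\tau/t)^{q+1}\}\,dt=(1+1/q)\tau. \qquad∎
$$

**Proof of Corollary 3.** Use Theorem 1(a), (5) with $\nu=\lambda=\Lambda$, and $\sum_{t\le T}1/t\le\log(eT)$. In (i), take $x=C\log(eT)$ and note that $L\sigma/\Lambda=1$. In (ii), take $x=q\log(eT)$ and note that $L\sigma/\Lambda\le(2+c)L^2/\beta$. Part (iii) holds because Corollary 2(i)–(ii) used only Theorem 1(a). ∎

## C Proof of Generalization Analysis of ZO-SVRG

**Proof of Corollary 4.** Take $\lambda=\Lambda$ and suppose $\alpha_t\le x/(sm\Lambda)$. Since $\lambda_t\ge\Lambda$ and $\sum_{s=2}^S1/s\le\log S$, (4) gives

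$$
\Lambda W_0\le\exp\Big(\sum_t\lambda_t\alpha_t\Big)\le e^xS^{(1+\rho/\Lambda)x}.
$$

Apply Theorem 1(c). Taking $x=C$, with $L\sigma/\Lambda=1$, proves (i). Taking $x=q$, with $L\sigma/\Lambda\le(2L^2+cL)/\beta$, proves the first two lines of (ii). For (iii), use (5) instead, with $\nu=2\beta$ and $x=2q\log(eS)$.

The last line of (ii) only removes a factor $3$. Split the product in (4) into $\Pi_1\le e^q$ from the first stage and $\Pi_2\le e^q(S/2)^{2q}$ from the other stages. Put $X=(eS/2)^q\ge1$. Telescoping the two parts separately gives

$$
3\Lambda W_0=\tfrac32\big((2\Pi_1-1)\Pi_2-1\big)\le\tfrac32(2X^2-X-1)\le X^3\le e^qS^{3q}.
$$

The middle inequality is $y^3-\frac32y+1\ge0$ for $y=X-1\ge0$, and the last uses $e^2<8$.

For (iv), take $\lambda=-\gamma$ and put $B=(\beta\tilde\Delta+3\sigma/n)/\gamma\ge\tilde\Delta$. Then (3) reads $\Delta_t\le(1-\gamma\alpha_t)\Delta_{t-1}+\gamma\alpha_tB$, so $\Delta_t\le B$ throughout the stage. Iterating over the stages, with $\sigma\le2L+c$, gives the claim. ∎

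## D Counterexamples

This appendix justifies the corrections. None of the upper bounds depends on it. Throughout, $d=1$ and $\bar z=\frac1n\sum_iz_i$.

### D.1 The Printed Hypotheses and Prefactors

Take $m=S=1$ and $w_0=0$.

*Theorem 7 of LZGC needs boundedness.* Let $z$ be uniform on $\{0,1\}$ and $f(w,z)=z(B-\sqrt{1+w^2})$, so that $L=\beta=1$. Use $\mu=1$ and one common direction $u=\pm1$. Then $w_1=-\alpha_1(B-\sqrt2)\bar zu$. As $B\to\infty$,

$$
\epsilon_{\rm gen}=\operatorname{Cov}\Big(\bar z,\sqrt{1+w_1^2}\Big)\sim\frac{\alpha_1B}{4n},
$$

whereas the asserted bound does not depend on $B$.

*The first two parts of their Theorem 9 fail as printed.* Let $z$ be uniform on $\{\pm1\}$, and take $f(w,z)=zw$, $\alpha_1=C$ and $\beta=1/C$. For every $\mu$ we get $w_1=-C\bar z$ and $\epsilon_{\rm gen}=C/n$. The printed bounds are at most $(2+c)e/n$ and $c(6+3c)e^2/n$, respectively. Both fail for large $C$.

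### D.2 Proof of Proposition 1

We place high curvature only where the snapshots land. Placing curvature along a trajectory to create instability is an idea used by Attia & Koren (2021) for accelerated GD.

**The loss.** Let $z$ be uniform on $\{\pm1\}$, and let $m\ge3$ be a constant chosen below. Put

$$
\theta=1-2^{-1/m}\le\tfrac14,\qquad x_t=(1-\theta)^t,\qquad r=4^{-N},\qquad n=64^{2N-4}-1.
$$

For $0\le t\le Nm+1$ and $|y|\le r$, define

$$
p(x_t+y,z)=\begin{cases}
\theta rz,&t<m,\\
(1-\theta)\min\{y,0\},&t=m,\\
(2+z)y/4,&t=2m,3m,\dots,Nm,\\
0,&\text{otherwise}.
\end{cases}
$$

Extend $p(\cdot,z)$ linearly between these intervals and by constants beyond them. Then $|p|\le r$, and $p$ is affine in $z$. The centers $x_t$ are at least $\theta2^{-N}$ apart. For large $N$ the intervals are therefore disjoint, and the interpolating slopes have absolute value at most $\theta/2$.

Let $f(w,z)=\theta w^2/2+\int_0^wp(v,z)\,dv$. This loss is $1$-smooth and $\theta/2$-strongly convex, and it is $1$-Lipschitz on $(-2,2)$.

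**The trajectory.** Start at $w_0=1$, take $\mu<r/(2n)$, and put $y_t=w_t-x_t$. Let $\hat p(w,z)$ be the mean of $p(\cdot,z)$ over $[w-\mu,w+\mu]$. If $\zeta$ is the sampled label, the update is

$$
y_{t+1}=(1-\theta)y_t-\hat p(w_t,\zeta)+\hat p(\tilde w,\zeta)-\hat p(\tilde w,\bar z).
$$

Thus $|y_t|\le3r/\theta<\theta2^{-N}$ for large $N$, and all iterates and query points lie in $(-2,2)$. In the following computations $|y_t|\le r/2$, and $p$ is affine on each averaging interval, so $\hat p=p$.

In stage 1, $y_{t+1}=(1-\theta)y_t-\theta r\bar z$, which gives $y_m=-r\bar z/2$. Since $n$ is odd, $|y_m|>\mu$. Stage 2 then gives

$$
y_{2m}=\tfrac12\max\{y_m,0\}=\tfrac r4\max\{-\bar z,0\}.
$$

Suppose a later stage starts at a deviation $\tilde y$ with $|\tilde y|\le r/(2m)$. Its first step multiplies $\tilde y$ by $1-\theta-(2+\bar z)/4\in[0,1]$. Each further step is

$$
y\mapsto(1-\theta)y+(\zeta-\bar z)\tilde y/4 .
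$$

The deviation stays at most $m|\tilde y|\le r/2$ in absolute value. It ends at $X\tilde y$, where

$$
X=\chi(\bar z)+\frac14\sum_{k=0}^{m-2}(1-\theta)^k\zeta_k .
$$

Here $\chi$ is a deterministic function and the $\zeta_k$ are labels sampled in that stage. In particular, if $\bar z>0$, then $y_{sm}=0$ for all $2\le s\le N$.

**Amplification.** Condition on a dataset with $|\bar z|\le1/2$. The summands of $X$ are independent, with total variance $V\ge3(m-1)/256$. By the Berry–Esseen theorem, a sum of independent centered variables bounded by $1$ has a distribution function within $\mathcal O(V^{-1/2})$ of that of $\mathrm N(0,V)$. Hence $\mathbb P(|X|<64\mid D)=\mathcal O(m^{-1/2})$, with an absolute constant. Fix $m$ so that this probability is at most $1/2$.

By the central limit theorem, the event $E=\{-1/2\le\bar z\le-n^{-1/2}\}$ has probability at least $1/10$ for large $N$. Given $D\in E$, the variables $X$ of stages $3,\dots,N$ are independent. With probability at least $2^{-N}$, all of them satisfy $|X|\ge64$.

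In that case $|y_{sm}|>r/(2m)$ for some $s\in\{2,\dots,N\}$. Otherwise we would have $|y_{Nm}|\ge64^{N-2}r/(4\sqrt n)\ge r/4$, a contradiction. So there is a fixed $S\in\{2,\dots,N\}$ with

$$
\mathbb P\Big(E,\ |y_{Sm}|>\frac r{2m}\Big)\ge\frac{2^{-N}}{10N}.
$$

**The generalization error.** Write $f(w,z)=R(w)+zh(w)$. The derivative $h'$ equals $y/4$ at $x_{Sm}+y$ for $|y|\le r$. It vanishes on the two neighboring intervals and is linear in between. Since $w_{Sm}$ lies between $x_{Sm+1}$ and $x_{Sm-1}$,

$$
H:=h(w_{Sm})-h(x_{Sm})\ge\tfrac18\min\{|y_{Sm}|,r\}^2 .
$$

Also $H=0$ when $\bar z>0$, so $-\bar zH\ge0$ always. Using $\mathbb E\bar z=0$, we obtain

$$
n\epsilon_{\rm gen}=n\,\mathbb E[-\bar zH]\ge\sqrt n\cdot\frac{2^{-N}}{10N}\cdot\frac{16^{-N}}{32m^2}\ge\frac{a\,2^N}{N}
$$

for an absolute constant $a>0$. ∎
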